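\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Imb}{Im}

\title{Sharp Finite-Time Gains in Two Models of Knowledge Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie, Schmidt, and Duchi recently proposed two models in which knowledge
distillation speeds up training without changing its limit. We determine the
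size of the speedup at finite times in both. For generalized linear models with
bounded data, we replace their asymptotic comparison by a two-sided estimate of
the gap between the supervised and distilled students. Its relative error is
uniform in the label noise, so distillation wins after a polynomial burn-in
however small the noise is. For rank-1 matrix approximation, their guarantee
holds with constant probability and needs the dimension $n$ to grow polynomially
in the inverse tolerance. We remove this requirement. With high probability,
distillation saves order $\log n$ steps at all tolerances simultaneously, and we
find the exact constant. We also prove a deterministic comparison of the two
trajectories that holds for every dimension and every spectrum.
\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

In knowledge distillation, a small student model learns from the predictions of
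a larger teacher \citep{HVD15}. \citet{XSD26} study two settings in which the
distilled and supervised students have the same limit, so that any benefit must
come from optimization. For generalized linear models (GLMs), they show that
averaged stochastic gradient descent (SGD) has a smaller asymptotic covariance
under distillation. For rank-1 approximation of an $n\times n$ matrix, they show
that with constant probability distillation reaches error $\varepsilon$ no later
than supervision, provided $n=\Omega(\varepsilon^{-c})$ and all eigenvalues are
large.

Neither result says which student is ahead in a given run. The first is a limit
theorem, and its authors leave non-asymptotic results as an open direction. The
second stops applying to a given matrix once the tolerance is small.

We address both questions by comparing the two trajectories directly. This
matters because the gap between the students can be far smaller than the slack
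in the known bounds for either one. We prove the following.
\begin{itemize}
\item \textbf{Online SGD for GLMs.} At every step $t$, the gaps in mean squared
error and in risk equal their asymptotic predictions up to a relative error that
decays polynomially in $t$, uniformly in the label noise
(Theorem~\ref{thm:gap}). Some burn-in is necessary for logistic regression
(Proposition~\ref{prop:burnin}). None is needed for least squares
(Proposition~\ref{prop:rb}).
\item \textbf{A comparison principle for rank-1 approximation.} For every
dimension, spectrum, teacher rank, and initial point in the natural ball,
distillation trails supervision by at most one step, up to a second-order change
in the tolerance (Theorem~\ref{thm:compare}).
\item \textbf{Sharp speedup for rank-1 approximation.} We find the hitting time
of randomly initialized gradient descent to leading order
(Theorem~\ref{thm:hitting}). It follows that distillation is strictly faster at
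all tolerances at once, with high probability, above a dimension threshold that
does not involve the tolerance (Theorem~\ref{thm:lead}). The constant in this
lead is optimal (Corollary~\ref{cor:sharp}).
\end{itemize}

\section{PRELIMINARIES}\label{sec:prelim}

We recall the two models of \citet{XSD26} and keep their notation where possible.

\subsection{Knowledge Distillation}

Given a true label $y$ and a teacher label $y'$, the student incurs $\xi$ times
its loss against $y'$ plus $1-\xi$ times its loss against $y$. Supervised
learning is the case $\xi=0$. Unless stated otherwise, distillation means
$\xi=1$.

\subsubsection{Related Work}

The closest results are Theorems~3.2 and~4.2 of \citet{XSD26}, described above.
Earlier, \citet{MRRKK21} explained distillation as variance reduction in the
empirical risk, and \citet{SPA23} as partial variance reduction in SGD.
\citet{MSE26} give finite-time upper bounds for SGD with exact or noisy Bayes
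labels, assuming that the student can represent the Bayes probabilities.
\citet{JU26} derive an exact identity for the gain under squared loss when the
student is a fixed linear function of its labels. Our GLM student is misspecified
and depends nonlinearly on its labels, and we bound its gain from both sides.

The central limit theorem for averaged SGD is due to \citet{PJ92}. Finite-time
bounds for a single run appear in \citet{MB11}, \citet{B14}, and \citet{GP17}.
The last of these obtains the sharp leading constant for logistic regression.
The remainders in such bounds do not vanish with the label noise. Subtracting
two expansions of this kind therefore gives a burn-in that diverges as the noise
decreases.

For factorized low-rank approximation, \citet{CLC19} review the local theory,
\citet{SS21} treat small random initialization, and \citet{CCES23} treat large
initialization. \citet{BM21} solve continuous-time dynamics for a spiked random
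matrix. Tracking a signal coordinate and its orthogonal complement in stages is
standard \citep{CCFM19,XSD26}, and we do so in Lemma~\ref{lem:upper}. The
ingredient we add is a concavity argument that compares discrete-time
trajectories with different targets.

\subsection{MLE in Generalized Linear Models}

Samples $z=(x,y)$ are i.i.d., with $x\in\R^p$. The student sees the first $d$
coordinates $v=\Pi x$. With inverse canonical link $h$, its negative
log-likelihood has gradient
\[
\nabla\ell_S(\gamma;v,y)=(h(v^T\gamma)-y)v .
\]
The population teacher supplies $y'=\E[y\mid x]$, which is $h(x^T\theta^\ast)$
when the teacher's GLM is well specified. The gradient is affine in the label.
Hence $y$ and $y'$ define the same population loss $L_S$ up to a constant, and
mixing losses is the same as mixing labels.

\subsubsection{Notation}
We write $\alpha_t$ for the supervised iterates, $\beta_t$ for the distilled
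ones, and $\gamma_t$ for either. With $\gamma^\ast$ the minimizer of $L_S$, set
\[
H=\nabla^2L_S(\gamma^\ast),\qquad V=\E[\Var(y\mid x)\,vv^T].
\]
The Euclidean and operator norms are $\|\cdot\|$, and the trace norm is
$\|\cdot\|_\ast$.

\subsection{Low Rank Approximation of a Matrix}

Let $M\succeq0$ have eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. The
supervised student runs gradient descent on $\frac14\|xx^T-M\|_F^2$, that is,
\begin{equation}\label{eq:gd}
x_{t+1}=x_t-\eta\,(\|x_t\|^2I-M)x_t .
\end{equation}
The distilled student replaces $M$ by the teacher's rank-$r$ truncation $M'$, in
which $\lambda_{r+1},\dots,\lambda_n$ are set to zero.

\subsubsection{Notation}
The supervised iterates are $w_t$, the distilled ones are $u_t$, and $x_t$ stands
for either. We work in the eigenbasis of $M$ and rescale so that $\lambda_1=1$,
which replaces $\eta$ by $\eta\lambda_1$. We always assume $0<\eta\le1/4$. This
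covers every step size allowed by \citet{XSD26}. We choose the sign of the first
eigenvector $e_1$ so that $x_{1,0}>0$, and define $\Delta_i=1-\lambda_i$ and
\[
\err(x)=\|x-e_1\|^2,\qquad \Imb(x)=\frac{\|x_{2:n}\|^2}{x_1^2},\qquad
T_\varepsilon(x)=\min\{t:\err(x_t)<\varepsilon\}.
\]

\section{GENERALIZED LINEAR MODELS}\label{sec:glm}

Proofs for this section are in Appendix~\ref{app:glm}.

\subsection{Online Setting}

Both students start at a fixed point $\gamma_0$. With $\tilde y_t=y_t$ or
$\tilde y_t=y_t'$, they compute
\[
\gamma_t=\gamma_{t-1}-\eta_t\nabla\ell_S(\gamma_{t-1};v_t,\tilde y_t),\qquad
\bar\gamma_t=\frac1t\sum_{s=0}^{t-1}\gamma_s .
\]
Let $\Sigma_t^\gamma=\E[(\bar\gamma_t-\gamma^\ast)(\bar\gamma_t-\gamma^\ast)^T]$
be the error matrix.

\begin{assumption}[Bounded data]\label{as:data}
Almost surely $\|v\|\le1$ and $y\in[0,1]$. The function $h:\R\to[0,1]$ is twice
continuously differentiable, with $0\le h'\le1$ and $|h''|\le1$. The loss $L_S$
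has a minimizer $\gamma^\ast$, and $H\succeq mI$ for some $m>0$.
\end{assumption}

\begin{assumption}[Step sizes]\label{as:steps}
We have $\eta_t=\eta_1t^{-a}$, with $0<\eta_1\le1$ and $1/2<a<1$.
\end{assumption}

The conditions on $h$ hold for every exponential family on $[0,1]$, since $h$,
$h'$, and $h''$ are its mean, variance, and third central moment. Logistic
regression is the main example. We assume neither global strong convexity nor a
parametric law for $y$ given $x$. The difficulty of the student's problem is
measured by
\[
B=2+\|\gamma_0-\gamma^\ast\|+\frac1{m\eta_1}.
\]

\begin{theorem}[Finite-time efficiency gap]\label{thm:gap}
Suppose Assumptions~\ref{as:data} and~\ref{as:steps} hold, and let
$c=\min\{a-\frac12,\frac{1-a}2\}$. There is a constant $C$, depending only on
$a$, such that with $\nu_t=C(B\log2t)^C\,t^{-c}$ we have for every $t\ge1$
\begin{align}
\big\|\,t(\Sigma_t^\alpha-\Sigma_t^\beta)-H^{-1}VH^{-1}\big\|_\ast
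&\le\nu_t\tr V,\label{eq:gap}\\
\big|\,t\,\E[L_S(\bar\alpha_t)-L_S(\bar\beta_t)]-\tfrac12\tr(H^{-1}V)\big|
&\le\nu_t\tr V.\label{eq:riskgap}
\end{align}
\end{theorem}

The matrix $H^{-1}VH^{-1}$ is the asymptotic gap found by \citet{XSD26}. The
factor $\tr V$ on the right is the main point of the theorem. Since $H\preceq I$,
we have $\tr V\le\tr(H^{-1}V)\le\tr(H^{-1}VH^{-1})$, so both errors are relative
to the gap itself. Requiring $\nu_t\le1/4$ gives the following.

\begin{corollary}[Noise-independent burn-in]\label{cor:burnin}
There is $C'$, depending only on $a$, such that for all $t\ge B^{C'}$,
\[
\E\|\bar\alpha_t-\gamma^\ast\|^2-\E\|\bar\beta_t-\gamma^\ast\|^2
\ge\frac{\tr(H^{-1}VH^{-1})}{2t},\qquad
\E[L_S(\bar\alpha_t)-L_S(\bar\beta_t)]\ge\frac{\tr(H^{-1}V)}{4t}.
\]
Moreover, $\Sigma_t^\alpha-\Sigma_t^\beta\succeq H^{-1}VH^{-1}/(2t)$ whenever
$2\nu_t\tr V\le\lambda_{\min}(V)$.
\end{corollary}

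The dimensions, the teacher, and the label distribution enter the burn-in only
through $B$. For instance, replacing $y$ by $\xi y'+(1-\xi)y$ multiplies $V$ by
$(1-\xi)^2$ and leaves $B$ unchanged. Thus, when $V\ne0$, pure distillation
strictly beats every weight $\xi\in[0,1)$ after one common burn-in.

To prove the theorem we run both students on the same covariates. Their
difference is linear in the label noise, up to a quadratic remainder. The linear
part is uncorrelated with every function of the distilled trajectory, and the
expected norm of the remainder is proportional to $\tr V$. At early times the
remainder can favor supervision.

\begin{proposition}[A burn-in is necessary]\label{prop:burnin}
Fix step sizes satisfying Assumption~\ref{as:steps} and an integer $t_0\ge3$.
There are a logistic model satisfying Assumption~\ref{as:data} and an initial
point for which
$\E\|\bar\alpha_t-\gamma^\ast\|^2<\E\|\bar\beta_t-\gamma^\ast\|^2$ for all
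$3\le t\le t_0$.
\end{proposition}

\subsection{Least Squares and Finite Datasets}

For the identity link the remainder vanishes, and the classical Rao--Blackwell
argument orders the students at every step. We record this for contrast with
Proposition~\ref{prop:burnin}. Its squared-loss case is closely related to the
identity of \citet{JU26}.

\begin{proposition}[Identity link]\label{prop:rb}
Let $h(s)=s$, let the step sizes be arbitrary and deterministic, and let
$\Psi:\R^d\to[0,\infty)$ be convex.
\begin{enumerate}
\item[(i)] In the online setting with $\E|y|<\infty$, we have
$\E\Psi(\bar\beta_t-\gamma^\ast)\le\E\Psi(\bar\alpha_t-\gamma^\ast)$ for all $t$.
\item[(ii)] Fix $x_1,\dots,x_n$ such that $v_1,\dots,v_n$ span $\R^d$, and draw
$y_i\sim\mathcal N(x_i^T\theta^\ast,1)$ independently. Let the teacher labels be
the least squares fitted values, let SGD sample uniformly from this dataset, and
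let $\hat\gamma$ be the student's empirical minimizer. Then
$\E\Psi(\bar\beta_t-\hat\gamma)\le\E\Psi(\bar\alpha_t-\hat\gamma)$ for all $n$,
$p$, and $t$, with expectations over the labels and the sampled indices.
\end{enumerate}
\end{proposition}

\section{LOW RANK APPROXIMATION}\label{sec:rank}

Proofs for this section are in Appendix~\ref{app:rank}.

\subsection{A Comparison Principle}

Our first result is deterministic. It applies to truncation and to any other
teacher that shrinks the trailing eigenvalues.

\begin{theorem}[Comparison]\label{thm:compare}
Let $M'$ have the same eigenvectors as $M$, with eigenvalues $\lambda_1'=1$ and
$0\le\lambda_i'\le\lambda_i$. Let $w_0=u_0$ satisfy $\|w_0\|\le1$ and
$w_{1,0}>0$. Then $u_{1,t+1}\ge w_{1,t}$ for all $t$, and
\[
\err(u_{t+1})\le\err(w_t)+\err(w_t)^2\qquad\text{whenever }\err(w_t)\le0.09 .
\]
In particular, $T_{\varepsilon+\varepsilon^2}(u)\le T_\varepsilon(w)+1$ for all
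$0<\varepsilon\le0.09$.
\end{theorem}

The difficulty is that a smaller norm slows the rotation of the iterate away from
the eigenvectors that the teacher keeps. We show that once the supervised student
is near the optimum, this effect has cost the distilled student less than one
step in total.

\subsection{Convergence Analysis}

As in \citet{XSD26}, we now draw $w_0=u_0\sim\mathcal N(0,\frac knI_n)$ for a
fixed $k\in(0,1)$. We take $n\ge3$. Constants $C$ depend only on $\eta$,
$\lambda_2$, and $k$.

\begin{definition}\label{def:phi}
For $0\le b\le\lambda<1$, let
\[
F(b)=\log(1+\eta(1-b)),\qquad \rho(\lambda)=-\log(1-\eta(1-\lambda)),\qquad
\kappa(\lambda,b)=\frac{\rho(\lambda)+\log(1+\eta(\lambda-b))}{F(b)} .
\]
For $0\le b\le\lambda_2$, let
\[
\Phi_b(\varepsilon)=\max\left\{
\frac{\log(1/\varepsilon)}{2\rho(b)}+\frac{\log n}{2F(b)},\;
\frac{\log(1/\varepsilon)+(\kappa(\lambda_2,b)-1)\log n}{2\rho(\lambda_2)}
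\right\}.
\]
\end{definition}

Here $b$ represents the upper edge of the bulk of the spectrum. The bulk holds
$\|x_t\|^2$ near $b$, and meanwhile the first coordinate grows at rate $F(b)$.
The two terms of $\Phi_b$ are the times needed to remove the bulk and the second
coordinate.

\begin{theorem}[Hitting time]\label{thm:hitting}
Let $0\le b\le\lambda_2$, $1\le j<n$, and $0<\delta\le1/2$. With probability at
least $1-\delta-e^{-n/C}$, the iterates \eqref{eq:gd} satisfy the following for
all $\varepsilon\in(0,1/4]$ simultaneously.
\begin{enumerate}
\item[(i)] If $\lambda_{j+1}\ge b$, then
$T_\varepsilon(x)\ge\Phi_b(\varepsilon)-C\log\frac{n}{j\delta}$.
\item[(ii)] If $\lambda_{j+1}\le b$, then
$T_\varepsilon(x)\le\Phi_b(\varepsilon)+C\log\frac{j\log n}{\delta}$.
\end{enumerate}
\end{theorem}

Neither error term depends on $\varepsilon$. Truncation moves the bulk edge to
zero, which leads to the main result of this section.

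\begin{theorem}[Speedup at every tolerance]\label{thm:lead}
Suppose $\lambda_{j+1}\ge b>0$ for some $1\le j<n$, and let the teacher have rank
$r<n$. Then
\[
g:=\frac{\kappa(\lambda_2,b)-\kappa(\lambda_2,0)}{2\rho(\lambda_2)}>0,
\]
and for $0<\delta\le1/2$, with probability at least $1-\delta-e^{-n/C}$,
\[
T_\varepsilon(w)-T_\varepsilon(u)\ \ge\ g\log n-C\log\frac{rn\log n}{j\delta}
\qquad\text{for all }\varepsilon\in(0,1/4].
\]
\end{theorem}

Theorem~4.2 of \citet{XSD26} assumes $(1+\eta/2)(1-\eta\Delta_n)>1$, which forces
$\lambda_n>1/2$. Its setting therefore falls under Theorem~\ref{thm:lead} with
$j=n-1$ and $b=1/2$. For fixed $r$, we improve that result in four ways. The
dimension threshold no longer depends on $\varepsilon$. The probability tends to
one. The guaranteed lead is of order $\log n$, where before it was zero. Finally,
we need only $n^{1-o(1)}$ eigenvalues above some positive constant. The next
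result shows that $g$ cannot be increased.

\begin{corollary}[Exact constants]\label{cor:sharp}
Fix $\eta$, $k$, $\lambda_2$, and $b\in(0,\lambda_2)$. Let $n\to\infty$ with
$2\le r=n^{o(1)}$. Suppose the number of eigenvalues of $M$ above $b'$ is
$n^{o(1)}$ for each $b'\in(b,1)$ and $n^{1-o(1)}$ for each $b'\in(0,b)$. Then, in
probability,
\[
\frac{T_\varepsilon(w)}{T_\varepsilon(u)}\to
\frac{\log(1+\eta)}{\log(1+\eta(1-b))}
\quad\text{for fixed }\varepsilon\in(0,\tfrac14],\qquad
\inf_{0<\varepsilon\le1/4}\frac{T_\varepsilon(w)-T_\varepsilon(u)}{\log n}\to g .
\]
\end{corollary}

For small $\eta$, the first limit is about $1/(1-b)$ and the second is about
$\eta b/4$. At moderate accuracy, distillation thus saves a constant fraction of
the steps. At very high accuracy the students share the rate $\rho(\lambda_2)$,
and the lead is much smaller but does not disappear. This residual lead comes
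from the discrete steps. Growing the first coordinate by a given factor inflates
the second coordinate less when it is done in a few large steps than in many
small ones.

\section{CONCLUSION}

We quantified the benefit of distillation in the two models of \citet{XSD26}. In
GLMs with bounded data, the asymptotic gap is accurate in relative terms after a
polynomial number of steps, at every noise level. In rank-1 approximation,
distillation is essentially never slower. When the teacher removes a bulk of
eigenvalues, it is strictly faster at all tolerances.

Several limitations remain. Theorem~\ref{thm:gap} needs bounded covariates and
responses, which the asymptotic theory does not, and we have not optimized its
exponents. Our finite-dataset result covers only the Gaussian linear model.
Students of higher rank would require a substitute for our scalar concavity
argument, because their update matrices do not commute.

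\appendix

\section{Deferred proofs for Section~\ref{sec:glm}}\label{app:glm}

Fix the horizon $t$. In this appendix $C$ depends only on $a$, and $X\lesssim Y$
means $X\le C(B\log2t)^CY$. Since $m\le1$, we have $1/m\lesssim1$ and
$1/\eta_1\lesssim1$. Also $S:=\sum_{s\ge1}\eta_s^2\le C$ and
$\eta_s\le2\eta_{s+1}$.

We run both students on the same samples, which does not change the quantities
in Theorem~\ref{thm:gap}. Let $\mathcal F_s$ be generated by $z_1,\dots,z_s$, and
$\mathcal X$ by all the covariates. Write $L=L_S$.
Assumption~\ref{as:data} gives
\begin{equation}\label{eq:hess}
\|\nabla\ell_S\|\le1,\qquad 0\preceq\nabla^2L(\gamma)\preceq I,\qquad
\|\nabla^2L(\gamma)-H\|\le\|\gamma-\gamma^\ast\| .
\end{equation}
In particular, $\nabla^2L\succeq\frac m2I$ within distance $m/2$ of
$\gamma^\ast$. Integrating along the segment from $\gamma^\ast$ shows that for
$R\ge1$,
\begin{equation}\label{eq:drift}
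\langle\nabla L(\gamma),\gamma-\gamma^\ast\rangle
\ge\frac{m^2}{4R}\|\gamma-\gamma^\ast\|^2
\qquad\text{if }\|\gamma-\gamma^\ast\|\le R .
\end{equation}
We also use summation by parts. In any normed space, if
$\|Y_s\|\le K\sqrt{\eta_{s+1}}$ for $0\le s\le t$, then
\begin{equation}\label{eq:abel}
\Big\|\sum_{s=1}^t\frac{Y_{s-1}-Y_s}{\eta_s}\Big\|
\le\frac{\|Y_0\|}{\eta_1}+\frac{\|Y_t\|}{\eta_t}
+\sum_{s=1}^{t-1}\|Y_s\|\Big(\frac1{\eta_{s+1}}-\frac1{\eta_s}\Big)
\lesssim Kt^{a/2}.
\end{equation}

\subsection{Localization}

The first lemma is a quantitative form of a lemma of \citet{C54}.

\begin{lemma}\label{lem:chung}
Let $q\in\{1,2\}$, $\mu\in(0,1]$, and $K\ge0$. Suppose nonnegative numbers satisfy
$Y_s\le(1-\mu\eta_s)Y_{s-1}+K\eta_s^{1+q}$ for $1\le s\le t$. Then
$Y_s\le C(\mu\eta_1)^{-C}(Y_0+K)\eta_s^q$ for $1\le s\le t$.
\end{lemma}

\begin{proof}
Let $s_0=\lceil(12/(\mu\eta_1))^{1/(1-a)}\rceil$ and
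$K'=\max\{(Y_0+Ks_0)/\eta_{s_0}^q,\,2K/\mu\}$. For $s\le s_0$ we have
$Y_s\le Y_0+Ks_0\le K'\eta_s^q$. For $s>s_0$ we have
$(\eta_{s-1}/\eta_s)^q\le1+6/s\le1+\mu\eta_s/2$. Induction then gives
$Y_s\le(1-\mu\eta_s/2)K'\eta_s^q+K\eta_s^{1+q}\le K'\eta_s^q$.
\end{proof}

The next lemma is an inductive high-probability bound in the spirit of
\citet{RSS12}. We need it conditionally on any one sample, so that the
exceptional event contributes only in proportion to $\tr V$.

\begin{lemma}\label{lem:local}
There is a deterministic $\Lambda\lesssim1$ such that the events
\[
G_s=\big\{\|\alpha_s-\gamma^\ast\|^2\le\Lambda\eta_{s+1},\
\|\beta_s-\gamma^\ast\|^2\le\Lambda\eta_{s+1}\big\},\qquad
G=\Big\{\|\bar\beta_t-\gamma^\ast\|\le\frac{\Lambda}{\sqrt t}\Big\}
\cap\bigcap_{s=0}^tG_s
\]
satisfy $\Pr(G^c\mid z_j)\le t^{-9}$ almost surely, for every $j\le t$.
\end{lemma}

\begin{proof}
Let $\ell=10\log2t$. By \citet[Theorem~3.5]{P94}, a sum of martingale differences
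in a Hilbert space, with norms bounded by constants $c_k$, has norm at most
$(2\ell\sum c_k^2)^{1/2}$ with probability at least $1-2e^{-\ell}$. In each sum
below, the terms with $k\ne j$ remain martingale differences given $z_j$, and the
$j$th term has norm at most $c_j$. So with conditional probability at least
$1-2e^{-\ell}$, the sum has norm at most
\begin{equation}\label{eq:pinelis}
(1+\sqrt{2\ell})\Big(\sum_kc_k^2\Big)^{1/2}.
\end{equation}

Fix either student. Let $X_s=\|\gamma_s-\gamma^\ast\|^2$, and let
$N_s=\nabla\ell_S(\gamma_{s-1};v_s,\tilde y_s)-\nabla L(\gamma_{s-1})$, so that
$\|N_s\|\le2$. Put $R=C_0B\sqrt\ell$ with $C_0=C_0(a)$ large, $\mu=m^2/(4R)$, and
$P_{k,s}=\prod_{i=k+1}^s(1-\mu\eta_i)$. Define
\[
U_k=-2\eta_k\langle N_k,\gamma_{k-1}-\gamma^\ast\rangle\,
\one\{X_{k-1}\le\min(R^2,\Lambda\eta_k)\}.
\]
Then $|U_k|\le4\eta_k\min(R,\sqrt{\Lambda\eta_k})$. Lemma~\ref{lem:chung} gives
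$K\lesssim1$, independent of $\Lambda$, with
\[
P_{0,s}X_0+\sum_{k\le s}P_{k,s}\eta_k^2\le K\eta_s,\qquad
\sum_{k\le s}P_{k,s}^2\eta_k^3\le K\eta_s^2 .
\]
Suppose \eqref{eq:pinelis} bounds $\sum_{k\le s}P_{k,s}U_k$ for every $s\le t$.
We claim that $X_s\le\min(R^2,\Lambda\eta_{s+1})$ for all $s\le t$. This holds at
$s=0$ if $\Lambda\ge X_0/\eta_1$. If it holds before time $s$, then
\eqref{eq:drift} gives $X_k\le(1-\mu\eta_k)X_{k-1}+U_k+\eta_k^2$ for $k\le s$.
Unrolling yields both
\[
X_s\le X_0+S+4(1+\sqrt{2\ell})R\sqrt S
\qquad\text{and}\qquad
X_s\le\big(K+4(1+\sqrt{2\ell})\sqrt{K\Lambda}\big)\eta_s .
\]
The first bound is at most $R^2$ for large $C_0$. The second is at most
$\Lambda\eta_s/2\le\Lambda\eta_{s+1}$ for a suitable $\Lambda\lesssim1$. This
proves the claim.

For the average, let $Y_s=\beta_s-\gamma^\ast$. Following \citet{PJ92}, write
\[
HY_{s-1}=\frac{Y_{s-1}-Y_s}{\eta_s}-N_s-\big(\nabla L(\beta_{s-1})-HY_{s-1}\big).
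\]
Sum over $s\le t$ and apply \eqref{eq:abel}, \eqref{eq:pinelis}, and
\eqref{eq:hess} to the three terms. We obtain
$t\|H(\bar\beta_t-\gamma^\ast)\|\lesssim t^{a/2}+\sqrt t+t^{1-a}\lesssim\sqrt t$.
After enlarging $\Lambda$, the event $G$ holds. We used \eqref{eq:pinelis}
$2t+1$ times, and $2(2t+1)e^{-\ell}\le t^{-9}$.
\end{proof}

\subsection{The difference between the students}

Let $D_s=\alpha_s-\beta_s$, $\zeta_s=(y_s-y_s')v_s$, and
$\sigma^2=\E\|\zeta_s\|^2=\tr V$. Then $D_0=0$ and
\begin{equation}\label{eq:D}
D_s=(I-\eta_sA_s)D_{s-1}+\eta_s\zeta_s,\qquad
A_s=\int_0^1h'\big(v_s^T(\beta_{s-1}+\theta D_{s-1})\big)\,d\theta\;v_sv_s^T .
\end{equation}
Let $J_s=h'(v_s^T\beta_{s-1})v_sv_s^T$. Define the linear part and the remainder
by
\[
Z_0=0,\qquad Z_s=(I-\eta_sJ_s)Z_{s-1}+\eta_s\zeta_s,\qquad W_s=D_s-Z_s .
\]
Both $A_s$ and $J_s$ lie between $0$ and $I$. The distilled trajectory and the
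$J_s$ are $\mathcal X$-measurable, and $\E[\zeta_s\mid\mathcal X]=0$. Therefore
\begin{equation}\label{eq:centered}
\E[Z_s\mid\mathcal X]=0 .
\end{equation}
Since $\|A_s-J_s\|\le\|D_{s-1}\|$, we also have
\begin{equation}\label{eq:W}
\|W_s\|\le\|(I-\eta_sJ_s)W_{s-1}\|+\eta_s\|D_{s-1}\|^2 .
\end{equation}

\begin{lemma}\label{lem:diff}
For $1\le s\le t$,
\begin{equation}\label{eq:bad}
\E\big[(\|D_s\|^2+\|W_s\|)\one_{G^c}\big]\le2\sigma^2t^{-6}.
\end{equation}
Moreover, $\E\|D_s\|^2\lesssim\sigma^2\eta_s$ and
$\E\|W_s\|\lesssim\sigma^2\eta_s$.
\end{lemma}

\begin{proof}
Let $\Xi=\sum_{j\le t}\|\zeta_j\|^2$. By \eqref{eq:D} and \eqref{eq:W},
$\|D_s\|^2\le t\,\Xi$ and $\|W_s\|\le t^2\Xi$. Conditioning the $j$th term of
$\Xi$ on $z_j$ and using Lemma~\ref{lem:local} gives
$\E[\Xi\one_{G^c}]\le\sigma^2t^{-8}$. This proves \eqref{eq:bad}.

The matrix $A_s$ is determined by $\mathcal F_{s-1}$ and $x_s$, and $\zeta_s$ is
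centered given these. Since $(I-\eta_sA_s)^2\preceq I-\eta_sA_s$,
\begin{equation}\label{eq:Drec}
\E\|D_s\|^2\le\E[D_{s-1}^T(I-\eta_sA_s)D_{s-1}]+\eta_s^2\sigma^2 .
\end{equation}
In particular $\E\|D_s\|^2\le S\sigma^2$, and so $\E\|W_s\|\le sS\sigma^2$.

Let $s_1$ be the first index with $\Lambda\eta_{s_1}\le m^2/4$, and take
$s\ge s_1$. On $G_{s-1}$, both $\E[A_s\mid\mathcal F_{s-1}]$ and
$\E[J_s\mid\mathcal F_{s-1}]$ are at least $\frac m2I$. For $Y\ne0$ we have
\[
\|(I-\eta_sJ_s)Y\|\le\big(\|Y\|^2-\eta_sY^TJ_sY\big)^{1/2}
\le\|Y\|-\frac{\eta_sY^TJ_sY}{2\|Y\|}.
\]
Since $G_{s-1}^c\subseteq G^c$, the bounds \eqref{eq:W}, \eqref{eq:bad}, and
\eqref{eq:Drec} give
\begin{align*}
\E\|D_s\|^2&\le(1-m\eta_s/2)\,\E\|D_{s-1}\|^2+\eta_s\sigma^2t^{-6}
+\eta_s^2\sigma^2,\\
\E\|W_s\|&\le(1-m\eta_s/4)\,\E\|W_{s-1}\|+\eta_s\sigma^2t^{-6}
+\eta_s\E\|D_{s-1}\|^2 .
\end{align*}
As $t^{-6}\lesssim\eta_s$, the first line has the form required by
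Lemma~\ref{lem:chung}, with $q=1$ and $K\lesssim\sigma^2$. For $s<s_1$ we have
$s\lesssim1$ and $1/\eta_s\lesssim1$, so the same form follows from the bounds
after \eqref{eq:Drec}. Hence $\E\|D_s\|^2\lesssim\sigma^2\eta_s$. Substituting
this in the second line and repeating the argument bounds $\E\|W_s\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

\begin{proof}
Let $\bar D$ and $\bar W$ be averages over $0\le s<t$, and let
$\bar Y=\bar\beta_t-\gamma^\ast$. Then
\begin{equation}\label{eq:split}
\Sigma_t^\alpha-\Sigma_t^\beta
=\E[\bar D\bar D^T]+\E[\bar D\bar Y^T]+\E[\bar Y\bar D^T].
\end{equation}
We use $\|\E[UY^T]\|_\ast\le\E[\|U\|\|Y\|]$ throughout.

\emph{Cross terms.} By \eqref{eq:centered},
$\E[\bar D\bar Y^T]=\E[\bar W\bar Y^T]$. We have $\|\bar Y\|\le\Lambda/\sqrt t$
on $G$, and $\|\bar Y\|\le B+t$ always. Lemma~\ref{lem:diff} gives
\begin{equation}\label{eq:cross}
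t\,\E[\|\bar W\|\|\bar Y\|]\lesssim\sigma^2t^{1/2-a}+\sigma^2t^{-4}
\lesssim\sigma^2t^{-c}.
\end{equation}

\emph{Main term.} Let $\hat A_s=\E[A_s\mid\mathcal F_{s-1}]$. Rearranging
\eqref{eq:D} and summing gives
\[
tH\bar D=\sum_{s=1}^t\zeta_s+\sum_{s=1}^t\frac{D_{s-1}-D_s}{\eta_s}
-\sum_{s=1}^t(A_s-\hat A_s)D_{s-1}-\sum_{s=1}^t(\hat A_s-H)D_{s-1}.
\]
The first sum has second moment matrix $tV$ and $L^2$ norm $\sigma\sqrt t$. We
bound the other three in $L^2$ using Lemma~\ref{lem:diff}. The second is
$\lesssim\sigma t^{a/2}$ by \eqref{eq:abel}. The third is a martingale whose
increments have norm at most $\|D_{s-1}\|$, so it is
$\lesssim\sigma t^{(1-a)/2}$. For the fourth, \eqref{eq:hess} shows that
$\|\hat A_s-H\|$ is at most $\sqrt{\Lambda\eta_s}$ on $G$ and at most $1$ always.
By \eqref{eq:bad}, each of its terms is $\lesssim\sigma\eta_s$, so the sum is
$\lesssim\sigma t^{1-a}$. All three bounds are $\lesssim\sigma t^{1/2-c}$. The
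Cauchy--Schwarz inequality and $\|H^{-1}\|\lesssim1$ now give
\begin{equation}\label{eq:main}
\big\|t\,\E[\bar D\bar D^T]-H^{-1}VH^{-1}\big\|_\ast\lesssim\sigma^2t^{-c}.
\end{equation}
Combining \eqref{eq:split}, \eqref{eq:cross}, and \eqref{eq:main} proves
\eqref{eq:gap}.

\emph{Risk.} By Taylor's theorem,
\[
L(\bar\alpha_t)-L(\bar\beta_t)
=\langle\nabla L(\bar\beta_t),\bar D\rangle+\tfrac12\bar D^T\tilde H\bar D,
\]
where $\tilde H$ is an average of Hessians on the segment between $\bar\beta_t$
and $\bar\alpha_t$. By \eqref{eq:centered}, we may replace $\bar D$ by $\bar W$
in the expectation of the first term. As
$\|\nabla L(\bar\beta_t)\|\le\|\bar Y\|$, this term is controlled by
\eqref{eq:cross}. Next, $\|\tilde H-H\|\lesssim t^{-a/2}$ on $G$, and
$\|\tilde H-H\|\le1$ always. So \eqref{eq:bad} and \eqref{eq:main} give
\[
t\,\E|\bar D^T(\tilde H-H)\bar D|\lesssim\sigma^2t^{-a/2}\le\sigma^2t^{-c}.
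\]
Finally, \eqref{eq:main} gives
$|t\,\E[\bar D^TH\bar D]-\tr(H^{-1}V)|\lesssim\sigma^2t^{-c}$. This proves
\eqref{eq:riskgap}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:burnin}}

\begin{proof}
Let $h$ be the logistic function, $d=1$, and $v\equiv1$. Let $y$ be Bernoulli
with mean $h(\gamma^\ast)$, independent of $x$. Then $\beta_s$ is deterministic
and $\sigma^2>0$. Take $\gamma_0=-t_0-1$. Whatever $\gamma^\ast$ is, both students
stay in $[-2t_0-1,-1]$ through time $t_0$. On this interval $h''\ge2c_0$ for some
$c_0>0$ depending only on $t_0$. Hence, for $s\le t_0$,
\[
\E D_s\le\big(1-\eta_sh'(\beta_{s-1})\big)\E D_{s-1}-c_0\eta_s\E D_{s-1}^2 .
\]
It follows that $\E D_s\le0$ for all such $s$, and that
$\E D_2\le-c_0\eta_2\eta_1^2\sigma^2$. Also $\E D_s^2\le S\sigma^2$ by
\eqref{eq:Drec}. For $3\le t\le t_0$ and $\gamma^\ast<-2t_0-1$,
\eqref{eq:split} therefore gives
\[
\Sigma_t^\alpha-\Sigma_t^\beta\le\sigma^2\Big(S-\frac{2c_0\eta_2\eta_1^2}{t_0}
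\big(|\gamma^\ast|-2t_0-1\big)\Big).
\]
This is negative when $|\gamma^\ast|$ is large enough.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rb}}

\begin{proof}
Given the covariates and any sampled indices, $\bar\alpha_t$ is an affine function
of the labels, and $\bar\beta_t$ is the same function of the teacher labels. In
case (i), this gives $\E[\bar\alpha_t\mid\mathcal X]=\bar\beta_t$.

In case (ii), the vector of teacher labels is $Py$, where $P$ projects onto the
column space of the full design. The residual $(I-P)y$ is centered and independent
of $Py$, so $\E[y\mid Py]=Py$. The student's design has its columns in the range
of $P$, so $\hat\gamma$ is a function of $Py$. Given $Py$ and the indices, the
mean of $\bar\alpha_t-\hat\gamma$ is thus $\bar\beta_t-\hat\gamma$. In both
cases, Jensen's inequality finishes the proof.
\end{proof}

\section{Deferred proofs for Section~\ref{sec:rank}}\label{app:rank}

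Consider \eqref{eq:gd} for a diagonal target with $\lambda_1=1$ and all other
eigenvalues in $[0,1)$. Assume $\|x_0\|\le1$ and $x_{1,0}>0$. With
$s_t=\|x_t\|^2$, the update is $x_{i,t+1}=(1+\eta(\lambda_i-s_t))x_{i,t}$. For
$\lambda\in[0,1]$,
\begin{equation}\label{eq:mono}
z\mapsto z(1+\eta(\lambda-z))^2\quad\text{is increasing on }[0,1],
\end{equation}
because its derivative is $(1+\eta(\lambda-z))(1+\eta(\lambda-3z))>0$. As
\citet{XSD26} observe, this implies $s_t\le1$ for all $t$. Every multiplier thus
lies in $[3/4,5/4]$. Moreover, $x_{1,t}$ is nondecreasing and each
$|x_{i,t}|/x_{1,t}$ is nonincreasing.

We express all multipliers through $f_t=F(s_t)=\log(x_{1,t+1}/x_{1,t})\ge0$, where
$F$ is extended to $[0,1]$ by the same formula. Note that $F$ is decreasing and
$\eta$-Lipschitz. For $\lambda\in[0,1)$ and $f\ge0$, define
\[
\psi_\lambda(f)=\log\big(1-\eta(1-\lambda)e^{-f}\big),\qquad
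\phi_\lambda(f)=f+\psi_\lambda(f)+\rho(\lambda).
\]
Then
\begin{equation}\label{eq:mult}
\log(1+\eta(\lambda-s_t))=f_t+\psi_\lambda(f_t)=\phi_\lambda(f_t)-\rho(\lambda).
\end{equation}
The function $\psi_\lambda$ is negative, increasing, and strictly concave. The
function $\phi_\lambda$ is strictly concave, with $\phi_\lambda(0)=0$ and
$1\le\phi_\lambda'\le4/3$. In this notation,
\begin{equation}\label{eq:kappa}
\kappa(\lambda,b)=\frac{\phi_\lambda(F(b))}{F(b)}\in[1,4/3],\qquad
\kappa(b,b)=\frac{\rho(b)}{F(b)} .
\end{equation}

\subsection{Evolution of the norm}

\begin{lemma}\label{lem:norm}
Let $\pi_t(i)=x_{i,t}^2/s_t$.
\begin{enumerate}
\item[(i)] For every nondecreasing function $q$, the sum
$\sum_i\pi_t(i)q(\lambda_i)$ is nondecreasing in $t$.
\item[(ii)] If $s_{t+1}\ge s_t$, then $s_{t+2}\ge s_{t+1}$.
\item[(iii)] If $s_0>\dots>s_J$, then $\eta\sum_{l<J}s_l(s_l-s_J)\le2/3$.
\end{enumerate}
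\end{lemma}

\begin{proof}
The distribution $\pi_{t+1}$ is $\pi_t$ reweighted by an increasing function of
$\lambda_i$. Chebyshev's association inequality gives (i).

Let $g_t(z)=z\sum_i\pi_t(i)(1+\eta(\lambda_i-z))^2$, so that $s_{t+1}=g_t(s_t)$.
By \eqref{eq:mono} and (i), $g_t(z)$ is nondecreasing in both $z\in[0,1]$ and $t$.
This proves (ii).

For (iii), take $l<J$. Then $g_l(s_J)\le g_{J-1}(s_{J-1})=s_J$, which means that
$\sum_i\pi_l(i)(1+\eta(\lambda_i-s_J))^2\le1$. All multipliers are at least $3/4$,
so replacing $s_J$ by $s_l$ lowers each square by at least
$\frac32\eta(s_l-s_J)$. Hence $s_l-s_{l+1}\ge\frac32\eta s_l(s_l-s_J)$. Summing
over $l<J$ proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compare}}

\begin{proof}
Let $s_t,f_t$ refer to $w$, and $s_t',f_t'$ to $u$. Define
$\omega_t=\log(u_{1,t+1}/w_{1,t})$. Then $\omega_0=f_0'\ge0$ and
\begin{equation}\label{eq:omega}
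\omega_{l+1}-\omega_l=f_{l+1}'-f_l\le F(0)-F(s_l)\le\eta s_l .
\end{equation}

\emph{Step 1: angles.} Suppose $\omega_0,\dots,\omega_t\ge0$. We claim that for
$i\ge2$,
\begin{equation}\label{eq:angle}
\frac{|u_{i,t+1}|}{u_{1,t+1}}\le\frac{|w_{i,t}|}{w_{1,t}}
\exp\Big(\eta\Delta_i\big(\tfrac43\omega_t-\tfrac12\big)\Big).
\end{equation}
Write $\psi=\psi_{\lambda_i}$. By \eqref{eq:mult} and $\lambda_i'\le\lambda_i$,
the inequality holds with the exponent replaced by
\[
\Gamma=\psi(f_0')+\sum_{l<t}\big[\psi(f_{l+1}')-\psi(f_l)\big].
\]
We have $\psi(f_0')\le-\frac45\eta\Delta_i$. Let
\[
p_l=\psi'(f_l)=\frac{\eta\Delta_i}{1+\eta(\lambda_i-s_l)}\le\tfrac43\eta\Delta_i .
\]
Concavity and summation by parts give
\[
\sum_{l<t}\big[\psi(f_{l+1}')-\psi(f_l)\big]
\le\sum_{l<t}p_l(\omega_{l+1}-\omega_l)
=p_t\omega_t-p_0\omega_0+\sum_{l=1}^t(p_{l-1}-p_l)\omega_l .
\]
Let $J\le t$ be maximal with $s_0>\dots>s_J$. By Lemma~\ref{lem:norm}(ii),
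$p_{l-1}-p_l$ is positive for $l\le J$ and nonpositive for $J<l\le t$. We drop
the terms with $l>J$. In the others we use
$\omega_l\le\omega_0+\eta\sum_{l'<l}s_{l'}$, from \eqref{eq:omega}, and exchange
the order of summation:
\[
\sum_{l=1}^t(p_{l-1}-p_l)\omega_l\le p_0\omega_0+\eta\sum_{l<J}s_l(p_l-p_J).
\]
For $l<J$,
\[
p_l-p_J\le\tfrac{16}9\eta^2\Delta_i(s_l-s_J)\le\tfrac49\eta\Delta_i(s_l-s_J).
\]
Lemma~\ref{lem:norm}(iii) now gives
$\Gamma\le\eta\Delta_i(-\frac45+\frac43\omega_t+\frac8{27})$. Since
$\frac45-\frac8{27}>\frac12$, this proves \eqref{eq:angle}.

\emph{Step 2: first coordinates.} The exponent in \eqref{eq:angle} is at most
$\omega_t/3$. Hence $s_{t+1}'\le e^{8\omega_t/3}s_t$, and
\[
s_{t+1}'-s_t\le s_{t+1}'\big(1-e^{-8\omega_t/3}\big)\le\tfrac83\omega_t .
\]
It follows that
$\omega_{t+1}=\omega_t+F(s_{t+1}')-F(s_t)\ge(1-\frac83\eta)\omega_t\ge0$. By
induction, $\omega_t\ge0$ and \eqref{eq:angle} hold for all $t$.

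\emph{Step 3: errors.} Suppose $E:=\err(w_t)\le0.09$. Then $w_{1,t}\ge0.7$, so
$\omega_t\le\log(1/0.7)<3/8$. By \eqref{eq:angle},
$\iota:=\Imb(u_{t+1})\le\Imb(w_t)$. Now $\err(u_{t+1})$ is the value of the convex
function $z\mapsto(1-z)^2+\iota z^2$ at
$z=u_{1,t+1}\in[w_{1,t},(1+\iota)^{-1/2}]$. At the left endpoint this function is
at most $E$. At the right endpoint it equals $2-2(1+\iota)^{-1/2}$. The squared
distance from $e_1$ to the span of $w_t$ is $\Imb(w_t)/(1+\Imb(w_t))\le E$, so
$(1+\iota)^{-1}\ge1-E$. The value at the right endpoint is therefore at most
$2-2\sqrt{1-E}\le E+E^2$.
\end{proof}

\subsection{Deterministic bounds on the hitting time}

Throughout this subsection, $N=1/x_{1,0}^2$.

\begin{lemma}[Lower bound]\label{lem:lower}
Let $Q(\lambda)=\sum_{i\ge2:\,\lambda_i\ge\lambda}x_{i,0}^2$. Suppose
$0\le b\le\lambda<1$ and $Q(b)>0$. If $\err(x_t)\le1/4$, then
\[
\err(x_t)\ge Q(\lambda)\,e^{-2\rho(\lambda)t}
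\Big(\frac{NQ(b)}{12}\Big)^{\kappa(\lambda,b)} .
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:below}
\prod_{l\ge0}\big(1+\eta(b-s_l)_+\big)^2\le\frac3{Q(b)} .
\end{equation}
By Lemma~\ref{lem:norm}(ii), $\{l:s_l<b\}$ is an interval of integers, and we may
assume it is nonempty. Let $l_1$ be its first element and $l_2$ any element. Put
$m_l=\sum_{i:\lambda_i\ge b}x_{i,l}^2$. Since
$m_{l+1}\ge(1+\eta(b-s_l))^2m_l$, the product over $l_1\le l\le l_2$ is at most
$m_{l_2+1}/m_{l_1}$. If $l_1=0$, this ratio is at most $1/Q(b)$. Otherwise
$s_{l_1}\ge\frac9{16}s_{l_1-1}\ge\frac9{16}b$, and Lemma~\ref{lem:norm}(i) gives
$m_{l_1}\ge s_{l_1}m_0/s_0\ge\frac9{16}bQ(b)$. Also
$m_{l_2+1}\le\frac{25}{16}b$. As $25/9<3$, this proves \eqref{eq:below}.

Let $\bar f_l=\min\{f_l,F(b)\}$. Then $f_l\le\bar f_l+\log(1+\eta(b-s_l)_+)$.
Since $x_{1,t}\ge1/2$, we have $\sum_{l<t}f_l\ge\frac12\log(N/4)$. Together with
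\eqref{eq:below}, this gives
\[
\sum_{l<t}\bar f_l\ge\tfrac12\log\big(NQ(b)/12\big).
\]
The function $\phi_\lambda$ is increasing and lies above its chord on $[0,F(b)]$,
so $\phi_\lambda(f_l)\ge\kappa(\lambda,b)\bar f_l$. By \eqref{eq:mult},
\[
\err(x_t)\ge Q(\lambda)\exp\Big(-2\rho(\lambda)t+2\sum_{l<t}\phi_\lambda(f_l)\Big),
\]
and the lemma follows.
\end{proof}

\begin{lemma}[Upper bound]\label{lem:upper}
Let $0\le b\le\lambda<1$. Suppose $\lambda_i\le\lambda$ for $2\le i\le j$ and
$\lambda_i\le b$ for $i>j$. Put $R=N\|x_{1:j,0}\|^2$ and
$\mathcal E=1+\log R+\log(1+\log N)$. There is $C$, depending only on $\eta$ and
$\lambda$, such that for all $t\ge0$,
\[
\err(x_t)\le e^{C\mathcal E}P_t,\qquad
P_t:=N^{\kappa(b,b)}e^{-2\rho(b)t}+N^{\kappa(\lambda,b)-1}e^{-2\rho(\lambda)t}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the norm during the growth phase.} Let $z_t=\|x_{j+1:n,t}\|^2$.
Then $z_{t+1}\le z_t(1+\eta(b-z_t))^2$. If $z_t\le b$, then $z_{t+1}\le b$ by
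\eqref{eq:mono}. If $z_t=b+q$ with $q>0$, then
$z_{t+1}-b\le q(1-\eta q)\le q/(1+\eta q)$. By induction,
$z_t\le b+1/(1+\eta t)$. The ratios $|x_{i,t}|/x_{1,t}$ do not increase, so
\begin{equation}\label{eq:excess}
(s_t-b)_+\le\frac1{1+\eta t}+Rx_{1,t}^2 .
\end{equation}
Let $\theta=(1-b)/4\ge(1-\lambda)/4$, and let $t_1$ be the first time with
$Rx_{1,t}^2\ge\theta$. For $1/(\eta\theta)\le t<t_1$, \eqref{eq:excess} gives
$1-s_t\ge2\theta$, so $x_{1,t+1}\ge(1+2\eta\theta)x_{1,t}$. Hence
$t_1\le C(1+\log N)$ and $\sum_{t<t_1}Rx_{1,t}^2\le C$. Summing \eqref{eq:excess}
gives the first of the following bounds, and $x_{1,t}\le1$ gives the other two:
\begin{equation}\label{eq:three}
\sum_{t<t_1}(F(b)-f_t)_+\le C\mathcal E,\qquad
\sum_{t<t_1}f_t\le\tfrac12\log N,\qquad
\sum_{t\ge t_1}f_t\le\tfrac12\log\frac R\theta\le C\mathcal E .
\end{equation}
With $\hat f_t=\max\{f_t,F(b)\}$, the first two imply
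\begin{equation}\label{eq:hat}
t_1F(b)\le\sum_{t<t_1}\hat f_t\le\tfrac12\log N+C\mathcal E .
\end{equation}

\emph{Step 2: the trailing coordinates.} Let $\mu\in\{b,\lambda\}$. By concavity,
$\phi_\mu(f_t)\le\phi_\mu(\hat f_t)\le\kappa(\mu,b)\hat f_t$. We use this for
$t<t_1$, and $\phi_\mu(f_t)\le\frac43f_t$ afterwards. Then \eqref{eq:three} and
\eqref{eq:hat} give
\[
2\sum_{t\ge0}\phi_\mu(f_t)\le\kappa(\mu,b)\log N+C\mathcal E .
\]
The coordinates $2,\dots,j$ have initial squared norm at most $R/N$, and the later
ones at most $1$. By \eqref{eq:mult},
\begin{equation}\label{eq:perp}
\|x_{2:n,t}\|^2\le e^{C\mathcal E}P_t\qquad\text{for all }t .
\end{equation}

\emph{Step 3: reaching $x_{1,t}\ge0.7$.} Let $t_2$ be the first such time. We have
$\Imb(x_{t_1})\le R/\theta$, and each step multiplies $\Imb$ by at most
$(1-\frac45\eta(1-\lambda))^2$. So $\Imb(x_t)\le1/2$ from time $t_1+C\mathcal E$
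on. After that, $x_{1,t}<0.7$ implies $s_t<3/4$, and hence
$x_{1,t+1}\ge(1+\eta/4)x_{1,t}$. Since $x_{1,t_1}^2\ge\theta/R$, we conclude from
\eqref{eq:hat} that
\[
t_2\le t_1+C\mathcal E\le\frac{\log N}{2F(b)}+C\mathcal E .
\]
By \eqref{eq:kappa}, this gives $P_{t_2}\ge e^{-C\mathcal E}$.

\emph{Step 4: the first coordinate.} Let $q_t=(e^{C\mathcal E}P_t)^{1/2}$, with
$C$ large enough that $q_{t_2}\ge1$ and $\|x_{2:n,t}\|\le q_t$ for all $t$. Then
$(1-\eta)q_t\le q_{t+1}\le q_t$. We claim that $y_t:=1-x_{1,t}\le6q_t$. This is
clear for $t\le t_2$. For $t\ge t_2$, induction and
$\|x_{2:n,t}\|^2\le\|x_{2:n,t}\|\le q_t$ give
\begin{align*}
y_{t+1}&=\big(1-\eta x_{1,t}(1+x_{1,t})\big)y_t+\eta x_{1,t}\|x_{2:n,t}\|^2\\
&\le6(1-1.19\eta)q_t+\eta q_t\le6(1-\eta)q_t\le6q_{t+1}.
\end{align*}
Thus $\err(x_t)\le37q_t^2$ for all $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hitting}}

\begin{proof}
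Chernoff's bound gives $\Pr(\|x_0\|>1)\le e^{-n/C}$. It also gives
$\Pr(\chi_l^2\le lz)\le(ez)^{l/2}\le(ez)^{1/2}$ for $l\ge1$ and $z\le1/e$. We
combine this with Markov's inequality. With probability at least
$1-\delta-e^{-n/C}$, we have $\|x_0\|\le1$ and
\[
\frac{\delta n}C\le N\le\frac{Cn}{\delta^2},\qquad
x_{2,0}^2\ge\frac{\delta^2}{Cn},\qquad
\|x_{2:j+1,0}\|^2\ge\frac{\delta^2j}{Cn},\qquad
\|x_{1:j,0}\|^2\le\frac{Cj}{\delta n}.
\]
This event does not depend on $\varepsilon$. Recall that $\kappa\le4/3$ and
$\rho(b)\ge\rho(\lambda_2)>0$.

For (i), we have $Q(b)\ge\delta^2j/(Cn)$ and $Q(\lambda_2)\ge\delta^2/(Cn)$. Apply
Lemma~\ref{lem:lower} at any time $t$ with $\err(x_t)<\varepsilon$, first with
$\lambda=b$ and then with $\lambda=\lambda_2$. This gives
\begin{align*}
2\rho(b)\,t&\ge\log(1/\varepsilon)+\kappa(b,b)\log n-C\log\tfrac n{j\delta},\\
2\rho(\lambda_2)\,t&\ge\log(1/\varepsilon)+(\kappa(\lambda_2,b)-1)\log n
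-C\log\tfrac n{j\delta}.
\end{align*}
By \eqref{eq:kappa}, these are the bounds for the two terms of $\Phi_b$.

For (ii), we have $R\le Cj/\delta^3$, so $\mathcal E\le C\log(j\log n/\delta)$.
Apply Lemma~\ref{lem:upper} with $\lambda=\lambda_2$. Each of its two terms is
below $\varepsilon/2$ once $t\ge\Phi_b(\varepsilon)+C\log(j\log n/\delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lead}}

\begin{proof}
By strict concavity, $\phi_{\lambda_2}(f)/f$ is strictly decreasing. Since
$F(b)<F(0)$, \eqref{eq:kappa} gives $g>0$.

We claim that $\Phi_b(\varepsilon)-\Phi_0(\varepsilon)\ge g\log n$. The second
terms of the two maxima differ by exactly $g\log n$. As $\rho(b)\le\rho(0)$, the
first terms differ by at least $\frac12(1/F(b)-1/F(0))\log n$. With
$\psi=\psi_{\lambda_2}$ and $\rho=\rho(\lambda_2)$,
\begin{equation}\label{eq:kappaid}
\frac{\kappa(\lambda_2,b)-1}{\rho}=\frac1{F(b)}+\frac{\psi(F(b))}{\rho F(b)} .
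\end{equation}
The function $\psi$ is negative and increasing, so $\psi(f)/f$ is increasing.
Subtracting from \eqref{eq:kappaid} its instance at $b=0$ gives
$2g\le1/F(b)-1/F(0)$. The claim follows.

Now apply Theorem~\ref{thm:hitting}(i) to $M$. Apply part (ii) to $M'$ with
$(b,j)$ replaced by $(0,r)$. This is valid also for $r=1$, because the proof of
(ii) uses $\lambda_2$ only as an upper bound on the trailing eigenvalues. Use
$\delta/2$ in each application, note that the event $\|x_0\|\le1$ is common to
both, and subtract the two bounds.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sharp}}

\begin{proof}
Take $\delta=1/\log n$. Let $\varepsilon$ be either fixed or equal to $n^{-A}$ for
a fixed $A>0$. Apply Theorem~\ref{thm:hitting}(i) to $M$ with any $b'\in(0,b)$,
and part (ii) with any $b'\in(b,\lambda_2)$. Both error terms are $o(\log n)$, and
$\lim_n\Phi_{b'}(\varepsilon)/\log n$ is continuous in $b'$. Hence
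$T_\varepsilon(w)=\Phi_b(\varepsilon)+o_P(\log n)$.

Since $r\ge2$, the second eigenvalue of $M'$ is $\lambda_2$. Part (i) with
$(b,j)=(0,n-1)$ and part (ii) with $(b,j)=(0,r)$ give
$T_\varepsilon(u)=\Phi_0(\varepsilon)+o_P(\log n)$.

For fixed $\varepsilon$ and large $n$, \eqref{eq:kappaid} shows that the first
term attains the maximum in both $\Phi_b$ and $\Phi_0$. This gives the ratio
$F(0)/F(b)$. For $\varepsilon=n^{-A}$ with $A$ large, the second term attains both
maxima, because $\rho(\lambda_2)<\rho(b)<\rho(0)$. The lead at this tolerance is
$(g+o_P(1))\log n$, which bounds the infimum from above. The matching lower bound
follows from Theorem~\ref{thm:lead} applied with $b'\uparrow b$.
\end{proof}

\end{document}
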